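# Beyond first-order bounds for combinatorial semi-bandits: a best action of constant loss costs $d^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order regret bounds for combinatorial semi-bandits are small when the loss of the best action stays close to zero. We ask whether it is enough for this loss to stay close to some constant, that is, whether its total $L_T^*$ can be replaced by its quadratic variation $Q_T^*$. With $d$ components and actions of size $m\ge2$, we prove a lower bound of $\Omega\big(\sqrt{md\min\{T,Q+d^2\}}\big)$, even for learners who know that $Q_T^*\le Q$. Thus a best action of constant loss can force regret of order $d^{3/2}$, while one of zero loss costs at most $d$. A new algorithm matches our bound up to logarithmic factors for every fixed $m$, and for all $m$ once $Q\ge m^3d^2$. We also show that without prior knowledge, the best attainable bounds are affine in $Q_T^*$.

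**Keywords:** online combinatorial optimization, semi-bandit feedback, first-order bounds, variance bounds, lower bounds, Lewis weights

## 1. Introduction

Consider an operator who repeatedly assigns radio channels to a group of users. Interference often moves from one channel to another without changing in total. A well-chosen assignment may therefore deliver the same overall quality in every round, although each of its channels is noisy. Can the operator exploit the existence of such an assignment while observing only the channels in use?

We study this question in the framework of online combinatorial optimization. A decision set $\mathcal S\subseteq\{0,1\}^d$ is given, with $\|v\|_1\le m$ for all $v\in\mathcal S$. An oblivious environment fixes losses $\ell_1,\dots,\ell_T\in[0,1]^d$. In round $t$, the learner draws $V_t\in\mathcal S$, pays $V_t^\top\ell_t$, and sees the components $\ell_{t,i}$ with $V_{t,i}=1$. Its regret is
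$$R_T=\sum_{t=1}^TV_t^\top\ell_t-L_T^*,\qquad\text{where}\quad L_T^*=\min_{v\in\mathcal S}\sum_{t=1}^Tv^\top\ell_t .$$
The notation $\widetilde O$ hides polylogarithmic factors in $d$ and $T$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

The minimax expected regret is of order $\sqrt{mdT}$ (Audibert et al., 2014). Neu (2015) gave the first bound for this setting that replaces $T$ by $L_T^*$, namely $\widetilde O(m\sqrt{dL_T^*}+m^2d)$. The leading term has since been reduced to $\widetilde O(\sqrt{dL_T^*})$; see Wei and Luo (2018), Lykouris et al. (2018) and Bubeck and Sellke (2020). This rate is optimal (Gerchinovitz and Lattimore, 2016), and for $m=1$ it is attained without logarithms (Zhang, 2026). Any substantial improvement must therefore replace $L_T^*$ by another quantity.

Neu compares his result with bounds in terms of the *gain* of the best action, and with the bounds of Hazan and Kale (2011) in terms of the quadratic variation $Q_T=\min_{x}\sum_t\|\ell_t-x\|_2^2$. He points out that $L_T^*$ and $Q_T$ are incomparable. The first involves only the best action, but needs its loss to be near zero. The second tolerates any level of loss, but involves every component. The natural quantity with both advantages is
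$$Q_T^*=\min_{v^*}\ \min_{\mu\in\mathbb R}\ \sum_{t=1}^T\big(v^{*\top}\ell_t-\mu\big)^2,$$
where $v^*$ ranges over the actions of total loss $L_T^*$. Taking $\mu=0$, taking $\mu=m$, or applying the Cauchy–Schwarz inequality gives
$$Q_T^*\le m\cdot\min\{L_T^*,\ mT-L_T^*,\ Q_T\}.$$
A bound of $\widetilde O(\sqrt{mdQ_T^*})$ would thus contain Neu's leading term, a gain bound and a variation bound at once.

Under full information, bounds in terms of $Q_T^*$ are available (Steinhardt and Liang, 2014), even without tuning (Chen et al., 2021). Under partial information, the closest work to ours is that of Wei and Luo (2018, Section 3.1). For $m=1$ they obtain $\widetilde O(\sqrt{dQ_T^*}+d)$ with a learning rate that depends on $Q_T^*$, and they ask whether this dependence can be removed. For $m>1$, their analysis involves the variations of the individual *components* of the best action, which may be of order $T$ when $Q_T^*=0$. Other second-order bounds concern the entire loss vectors (Bubeck et al., 2018; Ito et al., 2020; Ito, 2021). For $Q_T^*\le Q$, we know of no lower bound beyond the standard $\Omega(\sqrt{dQ}+d)$.

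In this paper, we determine how far first-order bounds can be improved in this direction. For a given learner, write
$$\mathcal R(Q)=\sup\big\{\mathbb E[R_T]:\ Q_T^*\le Q\big\},$$
with the supremum taken over loss sequences. We prove three results.

1. For $m\ge2$, there is a decision set on which every learner has $\mathcal R(Q)\ge c\sqrt{md\min\{T,Q+d^2\}}$. Up to horizon $d^2$, knowing that the best action has constant loss does not improve the worst-case rate at all.
2. There is a decision set on which every learner has $(\mathcal R(0)+d)(\mathcal R(Q)+d)\ge c\,mdQ/\log T$ for all $Q\le T$. Hence no single learner has regret scaling with $\sqrt{Q_T^*}$, and the answer to the question of Wei and Luo is negative.
3. On every decision set and for every $B\ge m^2d^{3/2}$, some learner has regret at most $mdQ_T^*/B+\widetilde O(B)$.

For fixed $m\ge2$, these results characterize all attainable bounds in terms of $Q_T^*$, up to logarithmic factors. For growing $m$, the only polynomial gap left is the power of $m$ in front of $d^{3/2}$.

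The case $m=1$ of the second result is a direct adaptation of an argument of Lattimore (2015). The factor $m$ needs a different construction.

## 2. From small losses to steady losses: Hiding the cancellation

This section explains the ideas informally. If $L_T^*=0$, the learner can discard each component the first time it shows a positive loss, and so pays at most $d$. This works because a zero sum of nonnegative terms constrains every term. A constant sum says nothing about any single term.

Take $m=2$, and let an action consist of one component from each of two pools of size $d/2$. Give all components independent noise, except for one hidden pair whose noises are exact opposites. Lower the mean of the first member of this pair by $\Delta$. Finding that member through its mean takes about $d/\Delta^2$ rounds. The cancellation is visible only when both members are played together, so finding it takes about $d^2$ rounds. With $\Delta=d^{-1/2}$, either route costs $d^{3/2}$.

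Such a pair can also absorb the noise of the other $m-2$ components, provided that the *total* of this noise is bounded. We therefore need noise that has a bounded sum and still conceals a small shift in each component. Section 3 constructs it.

The same exponent arises in the upper bound. The usual way to make a bound depend on the comparator is to add a correction $\lambda(v^\top\ell_t-\mu)^2$ to the loss of each action (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014; Wei and Luo, 2018). This correction is quadratic in $v$, so it must be learned in a space of dimension about $d^2$. We use separate regularizers for the linear and quadratic parts. For fixed $m$, they cost about $d/\lambda$ and $\lambda d^2$, which balance at $d^{3/2}$.

## 3. The construction: A query game with balanced noise

Let $\psi(x)=\cos(\pi x/2)$ for $|x|\le1$ and $\psi(x)=0$ otherwise. Then $f=\psi^2$ is an even probability density, the classical minimizer of Fisher information on an interval. For $n\ge1$, let $\xi\in\mathbb R^n$ have density proportional to
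$$f(x_1)\cdots f(x_n)\,f(x_1+\dots+x_n),$$
and put $S=\sum_g\xi_g$. The vectors $\xi$ and $-\xi$ have the same law, $|\xi_g|\le1$ for all $g$, and $|S|\le1$. Correlated noise was used in combinatorial lower bounds by Cohen et al. (2017), whose aim was to make the total noise large. Our aim is to keep it small.

The *query game* has parameters $n\ge1$, $K\ge2$ and $\Delta\in(0,1/2]$, and a hidden word $a\in\{0,1,\dots,K\}^n$. A strategy adaptively submits queries $u\in[K]^n$. Each is answered by
$$X_0=Z-S,\qquad X_g=\xi_g-\Delta\,\mathbf 1\{u_g=a_g\}\quad(g\in[n]),$$
where $\xi$ and $Z\sim f$ are drawn independently and afresh. The *transcript* is the list of queries and answers. In the *rounded game*, $X_0$ is withheld and the other answers are rounded to the nearest multiple of $\Delta/n$.

### 3.1 Some properties of the query game

The first lemma shows that the constraint on the sum reveals little about any one coordinate. It is proved in the Appendix.

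**Lemma 1.** *Let $\rho$ be the density of $(Z-S,\xi_1,\dots,\xi_n)$. There is an absolute constant $C_0$ such that for all $n$, $g\in[n]$ and $\Delta$,*
$$\int\sqrt{\rho(x)\rho(x+\Delta e_g)}\,dx\ge1-C_0\Delta^2 .$$

We write $\mathrm{TV}$ for total variation distance and set $C_1=\sqrt{2C_0}$.

**Lemma 2.** *Fix a strategy making $\tau$ queries, an index $g$, and all letters of $a$ except $a_g$. Let $P_i$ be the law of the transcript when $a_g=i$, and let $N_i$ count the queries with $u_g=i$. For every $x>0$, both*
$$\frac1K\sum_{i=1}^KP_i(N_i>x)\qquad\text{and}\qquad\frac1K\sum_{i=1}^K\mathrm{TV}(P_i,P_0)$$
*are at most $\tau/(Kx)+C_1\Delta\sqrt x$.*

**Proof.** By convexity, we may assume that the strategy is deterministic. Fix $i$, and stop the game just before it answers the $(\lfloor x\rfloor+1)$-st query with $u_g=i$.

The answer laws under $P_i$ and $P_0$ coincide when $u_g\ne i$. Otherwise, their Hellinger affinity is at least $\gamma=\max\{0,1-C_0\Delta^2\}$ by Lemma 1. By backward induction over the rounds, the continuations of a history with $r$ such answers still permitted have affinity at least $\gamma^r$. The stopped transcripts therefore have affinity at least $1-C_0x\Delta^2$.

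Two laws of affinity $A$ are within $\sqrt{2(1-A)}$ in total variation. So the stopped transcripts can be coupled to agree except with probability $C_1\Delta\sqrt x$. It follows that $P_i(N_i>x)$ and $\mathrm{TV}(P_i,P_0)$ are both at most $P_0(N_i>x)+C_1\Delta\sqrt x$. Now average over $i$, using Markov's inequality and $\sum_iN_i=\tau$. ∎

The next lemma gives a code whose words are hard to distinguish from words far from the code. Its proof is a soft-covering argument (Wyner, 1975), combined with a union bound in the manner of Goldfeld et al. (2016). The union bound is needed because the strategy may depend on the code.

**Lemma 3.** *There are absolute constants $c_0,C_2>0$ with the following property. Let $K,J\ge2$, and suppose that $n=1$ or $n\ge C_2\log J$. Then there exist*

- *a code $\mathcal C\subseteq[K]^n$ and a distribution $\nu_1$ on $\mathcal C$, and*
- *a distribution $\nu_0$ on words that agree with each codeword in at most $3n/4$ positions,*

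*such that the following holds for all integers $2\le k\le J$ and $1\le N\le\min\{J,c_0Kk^2\}$. In the rounded game with $\Delta=1/k$, the transcripts of any strategy making $N$ queries under $a\sim\nu_0$ and under $a\sim\nu_1$ are within $1/4$ in total variation.*

**Proof.** It suffices to treat deterministic strategies. Put $\varepsilon=2^{-12}$ and $c_0=\varepsilon^3/(8C_1^2)$. Lemma 2 with $x=2N/(\varepsilon K)$ gives
$$\frac1K\sum_{i=1}^K\mathrm{TV}(P_i,P_0)\le\varepsilon\tag{1}$$
for each $g$ and each choice of the other letters. If $n=1$, take $\mathcal C=[K]$, let $\nu_1$ be uniform, and let $\nu_0$ be concentrated on the word $0$. The claim then follows from (1).

Now let $n\ge C_2\log J$, with $C_2$ large. Draw $a$ uniformly from $[K]^n$, and let $\omega$ be the transcript.

*Step 1: the transcript carries little information.* Condition on the letters $a_{-g}$ other than $a_g$. By (1), the law of $(a_g,\omega)$ is within $2\varepsilon$ of the product of its marginals. Equivalently, the posterior $\pi$ of $a_g$ satisfies $\mathbb E\,\mathrm{TV}(\pi,\mathrm{unif})\le2\varepsilon$.

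For $0\le r\le K$ we have $r\log r\le2(r-1)_+\log K$, by convexity on $[1,K]$. Hence $\mathrm{KL}(\pi\|\mathrm{unif})\le2\log K\cdot\mathrm{TV}(\pi,\mathrm{unif})$. Since the letters are independent, the mutual information satisfies
$$I(a;\omega)\le\sum_{g=1}^nI(a_g;\omega\mid a_{-g})\le4\varepsilon n\log K .$$

Let $P_a$ be the law of $\omega$ given $a$, let $\bar P$ be its marginal law, and put $r(a,\omega)=P_a(\omega)/\bar P(\omega)$. This ratio is determined by $a$, $k$ and the list $\omega$, and does not otherwise depend on the strategy. The variable $\log r(a,\omega)$ has mean $I(a;\omega)$. Its negative part has mean at most $1$, because $r\log(1/r)\le1$. With $\theta=K^{n/32}$, Markov's inequality gives
$$\mathbb P\big(r(a,\omega)>\theta\big)\le128\varepsilon+\frac{32}{n\log K}\le\frac1{16}.$$
Let $\tilde r=r\,\mathbf 1\{r\le\theta\}$, and let $s(\omega)$ be the average of $\tilde r(\cdot,\omega)$ over $[K]^n$. Then $s(\omega)\le1$ and $\sum_\omega\bar P(\omega)s(\omega)\ge15/16$.

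*Step 2: choosing the code.* Draw $\lceil\theta^4\rceil$ independent uniform words. Let $\nu_1$ be their empirical distribution and $\mathcal C$ its support. For fixed $k$ and $\omega$, Hoeffding's inequality shows that
$$\mathbb E_{a\sim\nu_1}\tilde r(a,\omega)\ge s(\omega)-\tfrac1{16}\tag{2}$$
fails with probability at most $\exp(-K^{n/16}/128)$.

Each rounded answer coordinate takes at most $4nk$ values. So there are at most $J^2(4KnJ)^{nJ}\le\exp(5Kn^2J^2)$ pairs $(k,\omega)$. For $C_2$ large, $K^{n/16}>640Kn^2J^2$. We may thus fix a code for which (2) holds for all of these pairs.

For every strategy, the transcript $\omega$ now has probability at least $\bar P(\omega)(s(\omega)-1/16)$ under $\nu_1$. The distance of this law from $\bar P$ is therefore at most
$$\sum_\omega\bar P(\omega)\big(1-s(\omega)+\tfrac1{16}\big)\le\tfrac18 .$$

*Step 3: most words are far from the code.* By the Chernoff bound, a uniform word agrees with a given word in more than $3n/4$ positions with probability at most $\exp(-n\,\mathrm{kl}(3/4,1/K))$. Here
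$$\mathrm{kl}(3/4,1/K)\ge\log K-\tfrac14\log(K-1)-0.563\ge\tfrac16\log K .$$
The probability that this happens for some codeword is at most $2K^{n/8}K^{-n/6}\le1/8$. Let $\nu_0$ be the uniform distribution on the remaining words. The transcript law under $\nu_0$ is within $1/8$ of $\bar P$, and the triangle inequality finishes the proof. ∎

## 4. The algorithm: FTRL with two Lewis-weight regularizers

Our algorithm is an instance of optimistic Follow-the-Regularized-Leader (Rakhlin and Sridharan, 2013). It selects an action together with a guess of that action's loss. Assume $T\ge3$ and let
$$\mathcal A=\mathcal S\times\{0,\tfrac mT,\tfrac{2m}T,\dots,m\},\qquad\Lambda=\log(T|\mathcal A|),\qquad\beta=1/\Lambda,\qquad\alpha=1-\beta .$$
Note that $\beta\le1/2$. Let $\mathcal P$ be the set of distributions on $\mathcal A$ whose entries are all at least $e^{-\Lambda}$. For $b=(v,\mu)\in\mathcal A$, put $h(b)=\mu$ and $y_t(b)=v^\top\ell_t-\mu$.

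For $j\in\{1,2\}$, let $\mathcal H_j$ be the space of functions on $\mathcal A$ given by polynomials of degree at most $j$ in $(v,\mu)$. Its dimension $D_j$ is at most $(d+2)^j$. We have $y_t\in\mathcal H_1$ and $y_t^2\in\mathcal H_2$.

Evaluating a basis of $\mathcal H_j$ at $b$ gives a vector $\phi_j(b)\in\mathbb R^{D_j}$. These vectors span $\mathbb R^{D_j}$, and they are nonzero because $\mathcal H_j$ contains the constants. For $p\in(0,\infty)^{\mathcal A}$, define
$$F_j(p)=\max_{G\succ0}\Big\{\log\det G-\sum_{b\in\mathcal A}p(b)^\alpha\,\|G\phi_j(b)\|_2\Big\}.\tag{3}$$
This is a Tsallis-type regularizer (Audibert and Bubeck, 2009) with weights chosen by the change of basis of Lewis (1978). Barriers built from Lewis weights were introduced for linear programming by Lee and Sidford (2019).

With $G$ the maximizer in (3), define
$$\sigma_b=\frac{G\phi_j(b)}{\|G\phi_j(b)\|_2},\qquad w_b=p(b)^\alpha\|G\phi_j(b)\|_2,\qquad\kappa_{j,p}(b,b')=\frac{\langle G\phi_j(b),\sigma_{b'}\rangle}{p(b')^{\beta}} .$$

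> **Algorithm 1**
>
> **Parameter:** $\lambda\in(0,1/m]$.
>
> **Initialization:** $\eta_1=\lambda/(60\Lambda)$, $\ \eta_2=1/(60\Lambda\lambda m^2)$, $\ F=F_1/\eta_1+F_2/\eta_2$.
>
> **For $t=1,\dots,T$:**
> 1. Let $p_t$ minimize $\Psi_t(p)=F(p)+\langle p,\ th+\sum_{s<t}\widehat g_s\rangle$ over $\mathcal P$.
> 2. Draw $b_t=(V_t,\mu_t)\sim p_t$, play $V_t$, and compute $Y_t=V_t^\top\ell_t-\mu_t$.
> 3. Set $\widehat g_t=Y_t\,\kappa_{1,p_t}(\cdot,b_t)+\lambda Y_t^2\,\kappa_{2,p_t}(\cdot,b_t)$.

### 4.1 Some properties of the regularizers

**Lemma 4.** *The maximizer in (3) exists, is unique, and satisfies $\sum_bw_b\sigma_b\sigma_b^\top=I$. The function $F_j$ is convex and differentiable, with $\partial F_j/\partial p(b)=-\alpha w_b/p(b)$. For all $\gamma>0$, we have $F_j(\gamma p)=F_j(p)+\alpha D_j\log(1/\gamma)$.*

**Proof.** The objective is strictly concave in $G$. Since the vectors $\phi_j(b)$ span, the subtracted term is a norm of $G$. The objective therefore tends to $-\infty$ at infinity and at the boundary of the cone, locally uniformly in $p$. This gives existence and uniqueness, and Danskin's theorem gives the gradient. The function $F_j$ is a maximum of convex functions of $p$, so it is convex. The scaling identity follows by substituting $\gamma^{-\alpha}G$ for $G$.

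Both $|\det G|$ and $\|G\phi_j(b)\|_2$ depend only on $G^\top G$. The maximizer is thus also optimal among all matrices of positive determinant. Differentiating along $(I+sE)G$ at $s=0$ yields $\operatorname{tr}E=\sum_bw_b\sigma_b^\top E\sigma_b$ for every matrix $E$, which is the claimed identity. ∎

The key property is that the cost of an update depends only on the observed value, with no factor of dimension. We write $\mathcal D_F(q,p)=F(q)-F(p)-\langle\nabla F(p),q-p\rangle$.

**Lemma 5.** *Let $p\in\mathcal P$, $y\in\mathcal H_j$, $b'\sim p$ and $\widehat y=y(b')\kappa_{j,p}(\cdot,b')$. Then $\mathbb E[\widehat y]=y$. Moreover, if $\eta>0$ and $\eta|y(b')|\le1/(6\Lambda)$, then for all $q\in\mathcal P$,*
$$\langle p-q,\widehat y\rangle-\frac1\eta\mathcal D_{F_j}(q,p)\le30\Lambda\eta\,y(b')^2 .$$

**Proof.** Write $y(b)=\langle G\phi_j(b),\vartheta\rangle$ for a suitable vector $\vartheta$. By Lemma 4,
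$$\mathbb E[\widehat y(b)]=\sum_{b'}w_{b'}\langle G\phi_j(b),\sigma_{b'}\rangle\langle\sigma_{b'},\vartheta\rangle=y(b).$$

For the second claim, put $r_b=q(b)/p(b)$. Using the maximizer for $p$ as a candidate in the definition of $F_j(q)$ gives
$$\mathcal D_{F_j}(q,p)\ge\sum_bw_b\big(1-r_b^\alpha+\alpha(r_b-1)\big).$$
Next, define
$$z_b=\frac{\eta\,p(b)\widehat y(b)}{w_b}=\eta\,y(b')\Big(\frac{p(b)}{p(b')}\Big)^{\beta}\langle\sigma_b,\sigma_{b'}\rangle .$$
As $p\in\mathcal P$, we have $(p(b)/p(b'))^\beta\le e$, and so $|z_b|\le\beta/2$. By Lemma 10 in the Appendix, the left-hand side of the claim is at most
$$\frac1\eta\sum_bw_b\Big(z_b(1-r_b)-1+r_b^\alpha-\alpha(r_b-1)\Big)\le\frac{4\Lambda}\eta\sum_bw_bz_b^2\le4e^2\Lambda\eta\,y(b')^2\sum_bw_b\langle\sigma_b,\sigma_{b'}\rangle^2 .$$
The last sum equals $1$ by Lemma 4, and $4e^2<30$. ∎

## 5. Regret bounds

We now state our results, deferring the proofs of the three theorems to Section 6. In both lower bounds, the learner may be randomized and may know $\mathcal S$, $T$ and $Q$. The first theorem is our main result.

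**Theorem 6.** *Let $m\ge2$ and $d\ge4m$. There is a decision set on which, for all $T\ge d$ and $Q\ge0$, every learner satisfies*
$$\mathcal R(Q)\ge c\sqrt{md\,\min\{T,\ Q+d^2\}} .$$

The second theorem concerns a single learner facing two levels of variation.

**Theorem 7.** *Let $m\ge1$, $d\ge4m$ and $T\ge d$. There is a decision set on which every learner satisfies, for all $0\le Q\le T$,*
$$\big(\mathcal R(0)+d\big)\big(\mathcal R(Q)+d\big)\ge c\,\frac{mdQ}{\log T}.$$
*This remains true if $\mathcal R(0)$ only counts sequences on which every component of some best action has constant loss.*

In particular, take any learner with worst-case regret $\widetilde O(\sqrt{mdT})$, such as one with an optimal first-order bound. For large $T$, it suffers regret $\widetilde\Omega(\sqrt{mdT})$, and hence $\widetilde\Omega(\sqrt{dL_T^*})$, on some sequence with $Q_T^*=0$.

**Theorem 8.** *Let $\Gamma=60\Lambda\log T$. On every decision set, and for all $v\in\mathcal S$ and $\mu\in[0,m]$, Algorithm 1 satisfies*
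$$\mathbb E\Big[\sum_{t=1}^T(V_t-v)^\top\ell_t\Big]\le\lambda\sum_{t=1}^T(v^\top\ell_t-\mu)^2+\Gamma\Big(\frac{D_1}\lambda+\lambda m^2D_2\Big)+6m .$$

To combine the three theorems, fix $d$, $m$ and $T$. Call a nondecreasing function $\Phi$ *attainable* if, on every decision set, some learner guarantees $\mathbb E[R_T]\le\Phi(Q_T^*)$ for all loss sequences.

**Corollary 9.** *Let $2\le m\le d/4$ and $T\ge d^2$.*

*(a) For $0\le Q\le T$,*
$$c\big(\sqrt{mdQ}+\sqrt m\,d^{3/2}\big)\ \le\ \max_{\mathcal S}\ \inf_{\text{learner}}\mathcal R(Q)\ \le\ \widetilde O\big(\sqrt{mdQ}+m^2d^{3/2}\big).$$

*(b) If $\Phi$ is attainable and $B=\Phi(0)$, then $B\ge c\sqrt m\,d^{3/2}$ and*
$$\Phi(Q)\ge c\Big(B+\frac{mdQ}{B\log T}\Big)\qquad\text{for all }0\le Q\le T .$$
*Conversely, for every $B\ge m^2d^{3/2}$, a bound $\Phi(Q)=\widetilde O(B)+mdQ/B$ is attainable.*

**Proof.** Theorem 6 gives the lower bound in (a) and the bound on $B$. Consequently $\Phi(Q)\ge B\ge cd$, and the bound on $\Phi(Q)$ follows from Theorem 7.

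Since $|\mathcal S|\le(ed/m)^m$, we have $\Gamma=\widetilde O(m)$. Theorem 8 with $\lambda=md/B\le1/m$ bounds the regret by $mdQ_T^*/B+\widetilde O(B+m^4d^3/B)$, and $m^4d^3/B\le B$. This proves the converse in (b). Taking $B=\sqrt{mdQ}+m^2d^{3/2}$ proves the upper bound in (a). ∎

## 6. The proofs of Theorems 6–8

Both lower bounds use random loss sequences of a common form. All actions have the same size, and one action $v^\circ$ is *designated*. In the first $\tau\le T/3$ rounds, the loss of each component is $\frac12+\frac14\times$ a *signal* in $[-2,2]$. Given the hidden parameters, the signal vectors are i.i.d. across rounds, and the components of $v^\circ$ have mean loss at most $1/2$. In the remaining rounds, each component of $v^\circ$ has its mean loss and every other component has loss $1$.

Each component of $v^\circ$ then has total loss at most $\tau+(T-\tau)/2\le T-\tau$. Every other component has total loss at least $T-\tau$. So $v^\circ$ is a best action for every realization. It is also optimal in each of the final rounds. It therefore suffices to bound from below the expected regret against $v^\circ$ in the first $\tau$ rounds, averaged over the random sequence.

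### 6.1 The proof of Theorem 6

Let $n=\max\{1,m-2\}$, $K=\lfloor d/(2n)\rfloor$ and $M=\lfloor d/4\rfloor$. Then $K\ge2$, $n\ge m/3$ and $nK\ge d/4$. For a positive integer $\tau\le T/3$ to be chosen later, set
$$x=\frac{3\tau}{2K},\qquad\Delta=\min\Big\{\frac12,\ \frac1{6C_1\sqrt x}\Big\}.$$

**The environments for $m\ge3$.** Form $n$ *pools* of $K$ components and two *pads* of $M$ components, all disjoint. An action takes one component from each pool and one from each pad. Draw $a\in[K]^n$ and $i^*,j^*\in[M]$ uniformly and independently, and designate the action $(a,i^*,j^*)$.

In each round $t\le\tau$, draw $\xi$ as in Section 3, and independent variables $Z_1,\dots,Z_M,Z_1',\dots,Z_M'$ of density $f$. The *unlinked* environment has the following signals.

| Component | Signal |
|---|---|
| $k$ in pool $g$ | $\xi_g-\Delta\mathbf 1\{k=a_g\}$ |
| $i$ in the first pad | $Z_i-S$ |
| $j$ in the second pad | $Z'_j$ |

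The *linked* environment is the same, except that $Z'_{j^*}$ is replaced by $-Z_{i^*}$.

The signals of the designated action sum to $-n\Delta+Z_{i^*}+Z'_{j^*}$ in the unlinked environment, and to $-n\Delta$ in the linked one. For every realization, therefore,
$$Q_T^*\le\tau\quad\text{(unlinked)},\qquad Q_T^*=0\quad\text{(linked)}.\tag{4}$$

Let $W$ count the pairs $(t,g)$ with $t\le\tau$ for which the learner's choice in pool $g$ differs from $a_g$. All noise has mean zero. In either environment, the expected regret is thus at least $\frac\Delta4\mathbb E[W]$.

**The unlinked environment.** During the first $\tau$ rounds, the learner is playing the query game. The first pad supplies $X_0$, and the second supplies independent noise. By Lemma 2, for each $g$ the learner chooses $a_g$ more than $x$ times with probability at most $\frac23+\frac16=\frac56$. Since $x\le3\tau/4$,
$$\mathbb E_{\rm unlinked}[W]\ge\frac{n\tau}{24}.\tag{5}$$

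**The linked environment.** Suppose that $\tau\le\lceil M^2/48\rceil$. Given $(a,i^*,j^*)$, an action that does not contain both $i^*$ and $j^*$ has the same feedback law in the two environments. Indeed, for $i\ne i^*$, the variable $-Z_{i^*}$ has density $f$ and is independent of $(\xi,Z_i)$.

We can therefore couple the two runs so that their actions agree up to and including the first round in which $i^*$ and $j^*$ are played together. In the unlinked run, the first $\tau$ actions are independent of $(i^*,j^*)$. The first $\tau$ actions of the two runs thus differ with probability at most $(\tau-1)/M^2\le1/48$. As $0\le W\le n\tau$, (5) gives
$$\mathbb E_{\rm linked}[W]\ge\frac{n\tau}{48}.\tag{6}$$

**The case $m=2$.** Now $n=1$ and $K\ge4$. We use one pool and one pad, each of size $K$, and designate a uniformly random pair $(a,j^*)$. Component $k$ of the pool has signal $\xi^{(k)}-\Delta\mathbf 1\{k=a\}$, where the $\xi^{(k)}$ are independent copies of $\xi_1$. The pad receives further independent copies, except that in the linked environment the signal of $j^*$ is $-\xi^{(a)}$.

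Statements (4) and (5) hold as before, and the runs can be coupled until $(a,j^*)$ is played. In the unlinked run, $a$ is chosen at most $x$ times with probability at least $1/6$. Also, $j^*$ is independent of $a$ and of the first $\tau$ actions. On this event, the pair $(a,j^*)$ is thus played with conditional probability at most $x/K$. For $\tau\le\lceil M^2/48\rceil\le K^2/3$, this is at most $1/2$. So in the linked run, $a$ is chosen at most $x$ times with probability at least $1/12$, and (6) holds again.

**Choosing $\tau$.** If $Q<d^2$, use the linked environment with $\tau=\min\{\lfloor T/3\rfloor,\lceil M^2/48\rceil\}$. Otherwise, use the unlinked one with $\tau=\min\{\lfloor T/3\rfloor,\lfloor Q\rfloor\}$. In both cases $Q_T^*\le Q$ by (4), and $\tau\ge c\min\{T,Q+d^2\}\ge cd$. By (5) and (6),
$$\mathcal R(Q)\ge\frac{\Delta n\tau}{192}\ge c\min\{m\tau,\sqrt{md\tau}\}\ge c\sqrt{md\min\{T,Q+d^2\}} .\qquad∎$$

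### 6.2 The proof of Theorem 7

Let $C_3=\max\{2,1024/c_0\}$ and $J=512C_3T^3$. Put $n=m$ if $m\ge C_2\log J$, and $n=1$ otherwise. In both cases $n\ge cm/\log T$. Let $K=\lfloor d/(2n)\rfloor\ge d/(4n)$, and take $\mathcal C,\nu_0,\nu_1$ from Lemma 3.

Form $n$ disjoint pools of $K$ components. Each codeword defines a *risky* action, which selects one component in each pool. One *safe* action consists of $n$ further components. This completes the decision set.

The claim is trivial for $Q<1$, so assume $1\le Q\le T$. Given a learner, set
$$B=\mathcal R(0)+d,\qquad k=\Big\lceil\frac{C_3B}d\Big\rceil,\qquad N=\Big\lceil\frac{128Bk}n\Big\rceil,\qquad\tau=\min\{\lfloor Q\rfloor,\lfloor T/3\rfloor\}\ge\frac Q5,$$
and $\Delta=1/k$. Since $0\le\mathcal R(0)\le mT$, we have $d\le B\le dT$. It follows that
$$2\le k\le\frac{2C_3B}d\le J,\qquad N\le\frac{256Bk}n\le J,\qquad\frac N{k^2}\le\frac{256d}{C_3n}\le c_0K .$$
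Thus Lemma 3 applies to $k$ and $N$.

In the first $\tau$ rounds, every safe component has signal $-7\Delta/8$. Component $i$ of pool $g$ has signal $\bar\xi_g-\Delta\mathbf 1\{i=a_g\}$, where $\bar\xi_g$ is $\xi_g$ rounded to the nearest multiple of $\Delta/n$. By symmetry $\mathbb E[\bar\xi_g]=0$, and $|\sum_g\bar\xi_g|\le2$. Playing a risky action amounts to a query in the rounded game, while playing the safe action reveals nothing. Let $U$ be the number of risky plays in these rounds.

In environment $0$, draw $a\sim\nu_0$ and designate the safe action. Each of its components has constant loss. Every risky play has expected regret at least $\frac\Delta4(\frac78-\frac34)n=n/(32k)$. Hence $\mathbb E_0[U]\le32Bk/n$, and so $\mathbb P_0(U>N)\le1/4$.

In environment $1$, draw $a\sim\nu_1$ and designate the codeword $a$. Then $Q_T^*\le\tau\le Q$. Every safe play has expected regret $n/(32k)$, and every risky play has nonnegative expected regret.

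Once the learner's random seed is fixed, the event $\{U>N\}$ is determined by the first $N$ queries and answers. (Add dummy queries if it makes fewer.) Lemma 3 therefore gives $\mathbb P_1(U\le N)\ge1/2$. Consequently,
$$\mathcal R(Q)\ge\frac n{64k}(\tau-N)\ge\frac{ndQ}{640\,C_3B}-4B .$$
As $B\le\mathcal R(Q)+d$, we conclude that $5B(\mathcal R(Q)+d)\ge ndQ/(640C_3)$. ∎

### 6.3 The proof of Theorem 8

We have $|Y_t|\le m$ and $\lambda\le1/m$. Lemma 5 thus applies to $y_t$ with rate $\eta_1$, and to $\lambda y_t^2$ with rate $\eta_2$. Adding the two inequalities gives, for every $q\in\mathcal P$,
$$\langle p_t-q,\widehat g_t\rangle-\mathcal D_F(q,p_t)\le30\Lambda\big(\eta_1Y_t^2+\eta_2\lambda^2Y_t^4\big)\le\lambda Y_t^2 .\tag{7}$$

Put $\Psi_t^+=\Psi_t+\langle\cdot,\widehat g_t\rangle$ and $\Psi_0^+=F$, so that $\Psi_t=\Psi_{t-1}^++\langle\cdot,h\rangle$. By the optimality of $p_t$ and (7),
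$$\Psi_t^+(q)\ge\Psi_t(p_t)+\mathcal D_F(q,p_t)+\langle q,\widehat g_t\rangle\ge\min_{\mathcal P}\Psi_{t-1}^++\langle p_t,h+\widehat g_t\rangle-\lambda Y_t^2 .$$
Minimizing over $q$ and summing over $t$, we obtain for any fixed $q\in\mathcal P$
$$\sum_{t=1}^T\Big(\langle p_t,h+\widehat g_t\rangle-\lambda Y_t^2\Big)\le\sum_{t=1}^T\langle q,h+\widehat g_t\rangle+F(q)-\min_{\mathcal P}F .$$

Given the past, $\widehat g_t$ has mean $y_t+\lambda y_t^2$ and $Y_t^2$ has mean $\langle p_t,y_t^2\rangle$. The quadratic terms on the left cancel in expectation, which leaves
$$\mathbb E\Big[\sum_{t=1}^TV_t^\top\ell_t\Big]\le\sum_{t=1}^T\langle q,\ h+y_t+\lambda y_t^2\rangle+F(q)-\min_{\mathcal P}F .\tag{8}$$

Let $p_0$ minimize $F$ over $\mathcal P$, and let $\mu'$ be a grid point within $m/T$ of $\mu$. Choose
$$q=\Big(1-\frac2T\Big)\delta_{(v,\mu')}+\frac1Tp_0+\frac1T\mathrm{unif}\in\mathcal P .$$
Since $q\ge p_0/T$ and each $F_j$ is decreasing in every coordinate, Lemma 4 gives
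$$F(q)-F(p_0)\le\Big(\frac{D_1}{\eta_1}+\frac{D_2}{\eta_2}\Big)\log T=\Gamma\Big(\frac{D_1}\lambda+\lambda m^2D_2\Big).$$
The function $h+y_t+\lambda y_t^2$ takes values in $[0,2m]$. So replacing $q$ by $\delta_{(v,\mu')}$ in the sum in (8) costs at most $4m$. Replacing $\mu'$ by $\mu$ costs at most $\lambda T\cdot2m^2/T\le2m$. ∎

## 7. Discussion

**Why two components?** For fixed $m$, the optimized additive term in Theorem 8 is $\widetilde O(\sqrt{D_1D_2})$. When $m=1$, all products $v_iv_j$ with $i\ne j$ vanish, so $D_2\le2d+3$ and we recover the rate of Wei and Luo (2018). From $m=2$ on, $D_2$ can be of order $d^2$. Theorem 6 shows that the resulting jump from $d$ to $d^{3/2}$ is unavoidable.

**The value of semi-bandit feedback.** Algorithm 1 only uses the total loss $V_t^\top\ell_t$, whereas the lower bounds let the learner see every selected component. For $m^3d^2\le Q\le T$, the minimax regret is therefore $\widetilde\Theta(\sqrt{mdQ})$ under both kinds of feedback.

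**Per-round guarantees.** Another relaxation of $L_T^*=0$ is the assumption that some action has loss at most $\mu$ in every round. Since $y+\lambda y^2\le0$ on $[-m,0]$, Theorem 8 then bounds the learner's expected total loss by $\mu T+\widetilde O(m^2d^{3/2})$. For $T\ge d^2$, the linked environment shows that an excess of order $\sqrt m\,d^{3/2}$ is necessary, even when $\mu$ is known.

**Stochastic losses.** The final rounds of our construction only serve to make the designated action best in hindsight. If the linked distribution is used in all rounds, the same proof bounds the pseudo-regret for i.i.d. losses. The $d^{3/2}$ lower bound thus also holds for stochastic semi-bandits in which some optimal action has zero variance.

**What remains open.** We have not determined the power of $m$ in the additive term, which our bounds place between $1/2$ and $2$. Also, Algorithm 1 keeps a weight for every action. We do not know whether its guarantee can be obtained efficiently from a linear optimization oracle, as Neu's first-order bound can.

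## Appendix A. Some technical proofs

**Proof of Lemma 1.** Write $f^{*n}$ for the $n$-fold convolution of $f$, and $s=x_1+\dots+x_n$. The square root of the density of $\xi$ is
$$\chi(x)=\frac{\psi(s)\prod_{g=1}^n\psi(x_g)}{\sqrt{f^{*(n+1)}(0)}},$$
and $\sqrt{\rho(x_0,x)}=\chi(x)\psi(x_0+s)$. These functions are Lipschitz and compactly supported. Hence one minus the integral in the lemma equals
$$\tfrac12\big\|\sqrt\rho(\cdot+\Delta e_g)-\sqrt\rho\big\|_2^2\le\tfrac12\Delta^2\|\partial_g\sqrt\rho\|_2^2\le\tfrac12\Delta^2\big(\|\partial_g\chi\|_2+\|\psi'\|_2\big)^2,$$
where $\|\psi'\|_2=\pi/2$. The derivative $\partial_g\chi$ is a sum of two terms, each of squared norm
$$\frac{\big((\psi')^2*f^{*n}\big)(0)}{f^{*(n+1)}(0)}\le\frac{\pi^2}4\cdot\frac{\|f^{*n}\|_\infty}{f^{*(n+1)}(0)} .$$

The last ratio is finite for each $n$. The local limit theorem (Petrov, 1975, Chapter VII) states that if $f$ is a bounded density of mean zero and finite variance, then $\sqrt n\,f^{*n}(\sqrt n\,x)$ converges uniformly in $x$ to the centered normal density of that variance. So the ratio tends to $1$, and it is bounded uniformly in $n$. ∎

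**Lemma 10.** *Let $0<\beta\le1/2$, $\alpha=1-\beta$ and $|z|\le\beta/2$. Then for all $r\ge0$,*
$$z(1-r)-1+r^\alpha-\alpha(r-1)\le4z^2/\beta .$$

**Proof.** The left-hand side is maximized at $r=(1+z/\alpha)^{-1/\beta}$, where it equals $z-\beta+\beta(1+z/\alpha)^{-\alpha/\beta}$. We have $|z/\alpha|\le1/2$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore $(1+z/\alpha)^{-\alpha/\beta}\le e^s$ with $s=-z/\beta+z^2/(\alpha\beta)$. Here $|s|\le3|z|/(2\beta)\le3/4$, so $e^s\le1+s+s^2$. The maximum is thus at most
$$z+\beta s+\beta s^2\le\frac{z^2}\alpha+\frac{9z^2}{4\beta}\le\frac{4z^2}\beta .\qquad∎$$
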